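\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\KK{\mathbb{K}}
\def\BB{\mathbb{B}}
\def\1{\mathbf{1}}
\def\dd{\,{\rm d}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Efficient Estimation of a Hidden Markov Chain, Uniformly in the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An irreducible finite-state Markov chain with unknown transition rates and
unknown distinct levels is observed in white Gaussian noise of intensity
$\varepsilon$. We give an explicit method of moments estimator and prove that
the one-step MLE-process started from it is asymptotically normal and efficient
as the observation time $T$ grows, uniformly in $\varepsilon\in(0,1]$. No
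relation between the rates and the levels is required, and the Fisher
information is proved to be nonsingular. For the telegraph process with known
levels we also allow $\varepsilon\to\infty$. The procedure then remains
efficient if $T/\varepsilon^4\to\infty$, and otherwise no consistent estimator
exists.
\end{abstract}

\section{Introduction}

We observe the process
\begin{equation}\label{model}
{\rm d}X_t=Y(t)\dd t+\varepsilon\dd W_t,\qquad X_0=0,\qquad Y(t)=y_{\xi_t}.
\end{equation}
Here $\xi$ is a stationary irreducible Markov chain on $\{1,\dots,d\}$,
$d\ge2$, with generator $Q=(q_{ij})$, the numbers $y_1<\dots<y_d$ are its
levels, and $W$ is an independent Wiener process. The intensity $\varepsilon$
is known, since it is determined by the quadratic variation of $X$. We want an
estimator of the rates and the levels which is updated as the observations
arrive, needs no maximization of the likelihood, and is asymptotically
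efficient.

Khasminskii and Kutoyants \cite{KK} constructed such an estimator for the
telegraph process: $d=2$, $\varepsilon=1$, known levels, and unknown rates
$\lambda,\mu\in(c_0,c_1)$. They compute a moment estimator on a learning
interval $[0,T^\delta]$, $\frac12<\delta<1$, and correct it by one scoring
step. Their Theorem~2 (we follow the arXiv version) gives the asymptotic
normality of this one-step MLE-process, with the efficient covariance, under
the condition
\begin{equation}\label{M2}
\frac{c_0}{(y_1-y_2)^2}>\frac{13}{4}.
\end{equation}
This condition requires the chain to switch so fast that its state is poorly
seen through the noise. We extend their theorem as follows.
\begin{enumerate}
\item Condition \eqref{M2} is removed, and the conclusion is {\it uniform} as
the signal-to-noise ratio tends to infinity. Thus $\varepsilon=\varepsilon_T$
may tend to zero at any speed.
\item The chain may have any number of states and any strongly connected
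transition graph, and the levels may be unknown. The errors are of order
$T^{-1/2}$ for the rates and $\varepsilon T^{-1/2}$ for the levels.
Identifiability and nonsingularity of the information are proved. We also
obtain a nonasymptotic bound for the remainder (Theorems \ref{T1} and
\ref{T2}).
\item For the model of \cite{KK}, the one-step MLE-process is efficient for
{\it every} behaviour of $\varepsilon_T\in(0,\infty)$ under which consistent
estimation is possible (Theorems \ref{T2} and \ref{T3}).
\end{enumerate}

Two other works are close to ours. Chigansky \cite{Ch} studied the MLE of a
scalar parameter of the generator, assuming that all rates are positive, the
model is identifiable and the information is positive. He used the filter
estimates of \cite{CvH}. Recently Cheng \cite{Cheng} proved moment bounds and
exponential forgetting for two derivatives of the filter, and local asymptotic
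normality, for hidden switching diffusions. His observation model is much more
general than \eqref{model}. All switching rates there are bounded away from
zero, and the minimax bound assumes a nonsingular information matrix. In both
works the noise is fixed. For fixed $\varepsilon$, estimates of their type can
replace \eqref{M2}. The new difficulty here is the uniformity in $\varepsilon$:
the coefficients of the filter equation blow up as $\varepsilon\to0$, and the
levels must be located in advance to within $o(\varepsilon)$. Later work on
one-step MLE-processes for hidden Gaussian models can be found in
\cite{Kut20,Kut23}. For two-state models in discrete time, minimax rates near
the boundary of learnability were obtained in \cite{AGN}.

We borrow several ideas. The estimator-process is that of \cite{KK} and goes
back to Le Cam's one-step estimator. Recovering a model from Hankel matrices is
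the method of Ho and Kalman \cite{HK}, used for hidden Markov models in
\cite{HKZ}. Birkhoff's contraction was applied to filter stability by Atar and
Zeitouni \cite{AZ}. Derivatives of hidden Markov likelihoods were bounded
through conditional cumulants by Bickel, Ritov and Ryd\'en \cite{BRR}.

\section{Problem statement and auxiliary results}

Fix a strongly connected directed graph on $\{1,\dots,d\}$. A pair $(Q,y)$ is
{\it admissible} if $q_{ij}>0$ on the edges, the other off-diagonal entries of
$Q$ vanish, and $y_1<\dots<y_d$. Some of the rates and levels may be known. The
others form the parameter $\vartheta\in\Theta\subset\mathbb R^r$, where $\Theta$
is bounded and open and all points of its closure are admissible. The
stationary law is the row vector $\nu=\nu(\vartheta)$. We write
$H={\rm diag}(y_i)$, $\1$ for the column of ones, and $*$ for transposition.

The true value $\vartheta_0$ belongs to a compact set $\KK\subset\Theta$. The
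symbols $\Pb$, $\Ex$ and the $L^p$ norm $\|\cdot\|_p$ refer to it, and $p\ge2$
is always arbitrary. Positive constants $c,C$ may depend on the model, on $\KK$
and on the orders of the moments and derivatives involved. {\it They never
depend on $\varepsilon$, on the parameter values or on time.}

Let $D$ be the diagonal matrix which divides the unknown levels by
$\varepsilon$ and leaves the rates unchanged. Put
$$
\theta=D\vartheta,\qquad h_i=y_i/\varepsilon,\qquad Z=X/\varepsilon,\qquad
{\cal G}_t=\sigma(\xi_s,Z_s,\ s\le t),
$$
so that ${\rm d}Z_t=h_{\xi_t}\dd t+{\rm d}W_t$. We assume throughout that either
$\varepsilon\le1$ or all levels are known. Then the closed ball $\BB$ with centre
$\theta_0=D\vartheta_0$ and a fixed small radius $\rho\le1$ lies in $D\Theta$.

Let $\gamma$ be an auxiliary chain with generator $Q$. Denote by $\mathsf E_i$
integration over $\gamma$ alone, started from $i$ at the left end of the
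interval considered. Define
$$
U_{ij}(s,t)=\mathsf E_i\Big[\exp\Big\{\int_s^th_{\gamma_v}\dd Z_v
-\frac12\int_s^th_{\gamma_v}^2\dd v\Big\};\ \gamma_t=j\Big].
$$
The integral against $Z$ is a finite sum, and the number of jumps of $\gamma$
is dominated by a Poisson variable. Hence $U$ is defined for every continuous
path $Z$ and is smooth in $\theta$. Its entries are positive for $s<t$, and
$U(s,t)=U(s,v)U(v,t)$. Put
$$
\pi(\theta,t)=\frac{\nu U(0,t)}{\nu U(0,t)\1},\qquad
M(\theta,t)=\sum_ih_i\pi_i(\theta,t).
$$
Dots and $\partial^\alpha$ denote derivatives in $\theta$. A superscript $k$, as
in $\pi^k(\theta,t)$, means that the filter is restarted from $\nu$ at time $k$.

Let $\Pb^\kappa_\theta$ be the law of $(\xi,Z)$ with parameter $\theta$ and
initial law $\kappa$; we write $\Pb^i_\theta$ when $\xi_0=i$. If $\nu$ is
replaced by $\kappa$ in the definition of $\pi$, then under
$\Pb^\kappa_\theta$ the vector $\pi(\theta,t)$ is the conditional law of $\xi_t$
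given the observations, and
\begin{equation}\label{wonham}
{\rm d}\pi_i=(\pi Q)_i\dd t+\pi_i(h_i-M)({\rm d}Z_t-M\dd t),
\end{equation}
where $Z_t-\int_0^tM\dd s$ is a Wiener process \cite[Theorems 7.12 and 9.1]{LS}.
Under $\Pb$ we denote this innovation process by $\bar W$. The score is
$$
S_t=\int_0^t\dot M(\theta_0,s)\dd\bar W_s,
$$
and the log-likelihood ratio of $\theta$ to $\theta_0$ on $[0,T]$ is
\begin{equation}\label{LR}
\int_0^T[M(\theta,s)-M(\theta_0,s)]\dd\bar W_s
-\frac12\int_0^T[M(\theta,s)-M(\theta_0,s)]^2\dd s .
\end{equation}

We shall use three standard facts.
\begin{enumerate}
\item Let $e_t$ be the row vector with entries $\1_{\{\xi_t=i\}}$. Then
$K_t=e_t-e_0-\int_0^te_sQ\dd s$ is a martingale with bounded jumps of bounded
intensity. The Burkholder--Rosenthal inequality gives, for predictable $f$ and
$T\ge1$,
\begin{equation}\label{BR}
\Big\|\int_0^Tf\dd K\Big\|_p+\Big\|\int_0^Tf\dd W\Big\|_p
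\le C\sqrt T\,\sup_t\|f_t\|_p .
\end{equation}
The occupation vector $\nu_T=T^{-1}\int_0^Te_t\dd t$ satisfies
$(\nu_T-\nu)Q=(e_T-e_0-K_T)/T$. Since $Q$ is invertible on the rows with zero
sum,
\begin{equation}\label{occ}
\|\nu_T-\nu\|_p\le CT^{-1/2}.
\end{equation}

\item For $\theta\in\BB$, the density of $\Pb^i_{\theta_0}$ with respect to
$\Pb^i_\theta$ on ${\cal G}_n$ is the product of the likelihood ratio of two
chains with comparable rates and of a Girsanov exponential whose integrand is
bounded by one. Its second moment is at most $e^{Cn}$. Thus, for
${\cal G}_n$-measurable $F\ge0$,
\begin{equation}\label{CM}
\Ex^i_{\theta_0}F\le e^{Cn}\big(\Ex^i_\theta F^2\big)^{1/2}
\le e^{Cn}\big(\kappa_i^{-1}\Ex^\kappa_\theta F^2\big)^{1/2}.
\end{equation}
The first inequality also holds with $\theta$ and $\theta_0$ exchanged.

\item For a matrix with positive entries put
$$
\Delta(A)=\max_{i,j,i',j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}} .
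$$
Birkhoff's theorem \cite[Chapter 3]{Sen} states that, for two such matrices,
\begin{equation}\label{birk}
\Delta(AB)\le\Delta(B),\qquad \Delta(AB)\le\Delta(A)\tanh(\Delta(B)/4).
\end{equation}
\end{enumerate}

\section{Method of moments estimator}

In this section $\varepsilon\le1$. To each word $w$ in the letters $0,1$ we
attach a process $f_w$. For the empty word $f_\emptyset=1$, and
$$
\varepsilon\dd f_{w0}=(f_w-f_{w0})\dd t,\qquad
\varepsilon\dd f_{w1}=f_w\dd X_t-f_{w1}\dd t,\qquad f_{w0}(0)=f_{w1}(0)=0 .
$$
These linear filters have memory of order $\varepsilon$. Our statistics are
$$
\zeta_T(w)=\frac1T\int_0^Tf_w(t)\dd t,\qquad |w|\le2d-1 .
$$
The estimator is computed from $\zeta=\zeta_T$ in three steps.
\begin{itemize}
\item Form the matrices $(\zeta(uv))$, $(\zeta(u0v))$, $(\zeta(u1v))$, indexed
by the words $u,v$ of length at most $d-1$. Let the columns of $\mathsf U$ and
$\mathsf V$ be orthonormal bases of the leading $d$-dimensional left and right
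singular subspaces of the first matrix.
\item Multiply each of the three matrices by $\mathsf U^*$ on the left and by
$\mathsf V$ on the right. Call the results $\mathsf G,\mathsf G_0,\mathsf G_1$,
and put $\mathsf g=\mathsf U^*(\zeta(u))_u$.
\item Let $\hat y_1<\dots<\hat y_d$ be the eigenvalues of
$\mathsf G_1\mathsf G_0^{-1}$ and $\mathsf P_i$ its spectral projections. Put
$$
\mathsf S=(\mathsf P_1\mathsf g,\dots,\mathsf P_d\mathsf g),\qquad
\varepsilon\hat Q=I-\mathsf S^{-1}\mathsf G\mathsf G_0^{-1}\mathsf S .
$$
\end{itemize}
The estimator $\hat\vartheta_T$ consists of the entries of $(\hat Q,\hat y)$
which correspond to unknown quantities. If some step is impossible, or the
result is outside $\Theta$, we take a fixed point of $\Theta$ instead.

\begin{theorem}\label{T1}
For all $\vartheta_0\in\KK$, $\varepsilon\in(0,1]$ and $T\ge1$,
$$
\big\|1\wedge|D(\hat\vartheta_T-\vartheta_0)|\big\|_p\le CT^{-1/2}.
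$$
\end{theorem}

The statistics $\zeta_T(w)$ fluctuate on the scale $T^{-1/2}$, which is too
large for the levels. The next lemma shows that the main part of the
fluctuation only replaces $\nu$ by $\nu_T$. We shall see that the three steps
above are insensitive to this replacement. Introduce the stochastic matrix
$R=(I-\varepsilon Q)^{-1}$ and put $A_\emptyset=I$, $A_0=R$, $A_1=HR$,
$A_{uv}=A_uA_v$.

\begin{lemma}\label{L1}
For $|w|\le 2d-1$ we have
$\|\zeta_T(w)-\nu_TA_w\1\|_p\le C\varepsilon T^{-1/2}$.
\end{lemma}
{\bf Proof.} We have
$$
f_{w1}(t)=\frac1\varepsilon\int_0^te^{-(t-s)/\varepsilon}f_w(s)Y(s)\dd s
+\int_0^te^{-(t-s)/\varepsilon}f_w(s)\dd W_s ,
$$
and a similar formula for $f_{w0}$. Induction on $|w|$ gives
$\sup_t\|f_w(t)\|_p\le C$. Put $\Phi_w=T^{-1}\int_0^Tf_w(t)e_t\dd t$. Since
$Y(t)e_t=e_tH$, the product rule applied to $\varepsilon f_{w1}(t)e_t$ yields
$$
\Phi_{w1}(I-\varepsilon Q)=\Phi_wH+\frac\varepsilon T
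\Big[\int_0^Tf_we_t\dd W_t+\int_0^Tf_{w1}\dd K_t-f_{w1}(T)e_T\Big].
$$
By \eqref{BR}, $\|\Phi_{w1}-\Phi_wA_1\|_p\le C\varepsilon T^{-1/2}$. The same
computation, without $H$ and without the integral against $W$, bounds
$\Phi_{w0}-\Phi_wA_0$. It remains to iterate, using $\Phi_\emptyset=\nu_T$ and
$\zeta_T(w)=\Phi_w\1$. \qed

{\bf Proof of Theorem \ref{T1}.} Denote by $\Psi$ the map
$\zeta\mapsto(\hat y,\varepsilon\hat Q)$; it does not involve $\varepsilon$. Take
any positive probability vector $\kappa$ and any $\varepsilon\in[0,1]$, and let
$\zeta^\kappa(w)=\kappa A_w\1$. We claim that
\begin{equation}\label{exact}
\Psi(\zeta^\kappa)=(y,\varepsilon Q).
\end{equation}
The spans of $\{\kappa A_u:|u|\le k\}$ increase strictly with $k$ until they
stabilize. So the span for $k=d-1$ is invariant under $R$ and $HR$, hence also
under $R^{-1}$ and $H$. It contains $\kappa,\kappa H,\dots,\kappa H^{d-1}$,
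which are independent by the Vandermonde formula. Therefore the matrix
$\mathsf O$ with rows $\kappa A_u$, $|u|\le d-1$, has rank $d$. In the same way,
so does the matrix $\mathsf C$ with columns $A_v\1$.

The three Hankel matrices are $\mathsf{OC}$, $\mathsf OR\mathsf C$ and
$\mathsf OHR\mathsf C$. The matrices $\mathsf O'=\mathsf U^*\mathsf O$ and
$\mathsf{CV}$ are invertible, and
$$
\mathsf G_1\mathsf G_0^{-1}=\mathsf O'H\mathsf O'^{-1},\qquad
\mathsf G\mathsf G_0^{-1}=\mathsf O'(I-\varepsilon Q)\mathsf O'^{-1},\qquad
\mathsf g=\mathsf O'\1 .
$$
Hence $\mathsf S=\mathsf O'$, and \eqref{exact} follows.

The value of $\Psi$ does not depend on the choice of the bases
$\mathsf U,\mathsf V$. At $\zeta^\kappa$ the $d$-th singular value is separated
from the next one and the eigenvalues $y_i$ are simple, so $\Psi$ is smooth
near $\zeta^\kappa$. Choose $c>0$ with $\min_i\nu_i\ge2c$ on $\KK$. The vectors
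$\zeta^\kappa$ with $\min_i\kappa_i\ge c$, $\vartheta_0\in\KK$ and
$\varepsilon\in[0,1]$ form a compact set. Consequently, for a small $c'$, on the
event
$$
\min_i(\nu_T)_i\ge c,\qquad|\zeta_T-\zeta^{\nu_T}|\le c'\varepsilon
$$
all three steps are possible, the result lies in $\Theta$, and
$$
\varepsilon^{-1}|\hat y-y|+|\hat Q-Q|\le C\varepsilon^{-1}|\zeta_T-\zeta^{\nu_T}| .
$$
By Lemma \ref{L1} the right side has norm at most $CT^{-1/2}$. By the same
lemma and \eqref{occ}, the complementary event has probability at most
$CT^{-p/2}$. \qed

\section{One-step MLE}

Fix a learning interval $[0,\tau]$ and put $\hat\theta=D\hat\vartheta_\tau$.
For $t>\tau$ define $\vartheta^\star_t=D^{-1}\theta^\star_t$ by
\begin{align}
\theta^\star_t&=\hat\theta+\frac{\II_t^{-1}}{t-\tau}\int_\tau^t
\dot M(\hat\theta,s)\,[{\rm d}Z_s-M(\hat\theta,s)\dd s],\label{os}\\
\II_t&=\frac1{t-\tau}\int_\tau^t\dot M(\hat\theta,s)\dot M(\hat\theta,s)^*\dd s .\nonumber
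\end{align}
If $\II_t$ is singular, or the result is outside $\Theta$, we put
$\vartheta^\star_t=\hat\vartheta_\tau$. Formula \eqref{os} is that of \cite{KK}.
It is equivariant under affine changes of the parameter, and it uses the filter
and its gradient at a single parameter value.

By a {\it loss function} we mean a bounded, continuous, even function
$\ell\ge0$ on $\mathbb R^r$ with convex sublevel sets. Let ${\cal N}$ be a
standard Gaussian vector in $\mathbb R^r$.

\begin{theorem}\label{T2}
Let $\vartheta_0\in\KK$ and $\varepsilon\in(0,1]$.

{\rm(i)} The Fisher information
$\II=\II_\varepsilon(\vartheta_0)=\lim_{T\to\infty}T^{-1}\Ex S_TS_T^*$ exists,
and $cI\le\II\le CI$.

{\rm(ii)} For all $\tau\ge1$ and $T\ge2\tau$,
$$
\Big\|\,1\wedge\sup_{T\le t\le2T}\Big|D(\vartheta^\star_t-\vartheta_0)
-\II^{-1}\frac{S_t-S_\tau}{t-\tau}\Big|\,\Big\|_p\le\frac C\tau .
$$

Now let $T\to\infty$, $\tau/T\to0$ and $\tau/\sqrt T\to\infty$, and let
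$\vartheta_0\in\KK$ and $\varepsilon\in(0,1]$ depend on $T$ in an arbitrary way.

{\rm(iii)} For every $v_0\in(0,1)$, the process
$$
\eta_T(v)=v\sqrt T\,\II^{1/2}D(\vartheta^\star_{vT}-\vartheta_0),\qquad v_0\le v\le1,
$$
converges in distribution, in the uniform metric, to a standard $r$-dimensional
Wiener process. If the levels are known, or if $\varepsilon\ge T^{-k}$ for some
$k$, then all moments of $\eta_T(v)$ converge as well.

{\rm(iv)} The estimator is asymptotically efficient. Namely, put
$\vartheta_u=\vartheta_0+T^{-1/2}D^{-1}\II^{-1/2}u$. For every loss function and
all estimators $\bar\vartheta_T$,
$$
\lim_{L\to\infty}\liminf_{T\to\infty}\sup_{|u|\le L}\Ex_{\vartheta_u}
\ell\big(\sqrt T\,\II^{1/2}D(\bar\vartheta_T-\vartheta_u)\big)\ge\Ex\,\ell({\cal N}),
$$
while for $\bar\vartheta_T=\vartheta^\star_T$ the supremum tends to
$\Ex\,\ell({\cal N})$ for every $L$.
\end{theorem}

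The proof needs estimates of the filter which are free of $\varepsilon$. In
Lemmas \ref{L2}--\ref{L6}, $\theta$ is any fixed point of $\BB$ unless stated
otherwise. These lemmas also hold for $\varepsilon>1$ if the levels are known.

\begin{lemma}\label{L2}
There are constants $\Lambda,c>0$ such that, for all integers $n\ge0$,
$$
\Pb\big(\Delta(U(n,n+1))\le\Lambda\mid{\cal G}_n\big)\ge c .
$$
\end{lemma}
{\bf Proof.} By the Markov property and \eqref{CM}, it suffices to bound
$\Pb^k_\theta(\Delta(U(0,1))\le\Lambda)$ from below for each state $k$. With
probability at least $c$, independently of $W$, the chain $\xi$ stays at $k$ on
$[0,1]$. On this event $U_{ij}(0,1)$ equals, up to a factor common to all
$i,j$,
$$
\tilde U_{ij}=\mathsf E_i[{\cal W}(\gamma);\gamma_1=j],\qquad
{\cal W}(\gamma)=\exp\Big\{\int_0^1u_{\gamma_s}\dd W_s
-\frac12\int_0^1u_{\gamma_s}^2\dd s\Big\},
$$
where $u_i=h_i-h_k$. Put $b=1/\varepsilon$, so that $cb\le|u_i|\le Cb$ for
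$i\ne k$. Let $N$ be the number of jumps of $\gamma$. If
$\sup_{s\le1}|W_s|\le1$, then
\begin{equation}\label{path}
\Big|\int_0^1u_{\gamma_s}\dd W_s\Big|\le Cb(N+1).
\end{equation}
For $b\le b_1$, where $b_1$ is any constant, \eqref{path} places all
$\tilde U_{ij}$ between two positive constants. So we may assume that $b$ is
large.

Let ${\cal A}$ be the event that $\sup_{s\le1}|W_s|\le1$ and the oscillation of
$W$ on each of the intervals $[0,b^{-2}]$ and $[1-b^{-2},1]$ is at most $1/b$.
By scaling and independence of increments, its probability is at least a
constant $c_1>0$. Consider the paths which go from $i$ to $k$ during the first
interval, stay at $k$, and go to $j$ during the last interval, with at most
$2d$ jumps in all. They have probability at least $cb^{-4d}$, and on ${\cal A}$
their weight ${\cal W}$ is at least $c$. Hence
\begin{equation}\label{low}
\tilde U_{ij}\ge cb^{-4d}\quad\text{on }{\cal A}.
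\end{equation}

Let $\sigma=1/(4d^2)$, and let ${\cal B}$ be the set of paths which spend time
at least $\sigma$ outside $k$. By \eqref{path} there is a small $c_2>0$ such
that, on ${\cal A}$, every $\gamma\in{\cal B}$ with $N+1\le c_2b$ has
${\cal W}(\gamma)\le e^{-cb^2}$. For each fixed $\gamma$ the weight has mean one
over $W$. Therefore the mean of $\sum_i\mathsf E_i[{\cal W};N+1>c_2b]$ is bounded
by $d$ Poisson tails, and so by $Ce^{-2b}$. This sum is thus at most $e^{-b}$
outside an event of probability $Ce^{-b}$.

Let $P_{ij}$ be the law of $\gamma$, started from $i$ and reweighted by
${\cal W}\1_{\{\gamma_1=j\}}/\tilde U_{ij}$. For large $b$, with probability at
least $c_1/2$, these estimates and \eqref{low} give
$$
P_{ij}({\cal B})\le Cb^{4d}(e^{-cb^2}+e^{-b})\le\sigma\quad\text{for all }i,j .
$$
Then $\int_0^1\sum_{i,j}P_{ij}(\gamma_s\ne k)\dd s\le2\sigma d^2=\frac12$. So
there is a single $s\in(0,1)$ with $P_{ij}(\gamma_s=k)\ge\frac12$ for all $i,j$.
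In other words,
$$
U_{ik}(0,s)U_{kj}(s,1)\le U_{ij}(0,1)\le2\,U_{ik}(0,s)U_{kj}(s,1),
$$
which implies $\Delta(U(0,1))\le\log4$. \qed

For integers $k,l$, let $g(k,l)$ be the number of $n\in[k,l)$ with
$\Delta(U(n,n+1))\le\Lambda$, and put $\beta=\tanh(\Lambda/4)$. Successive
conditioning and \eqref{birk} give
\begin{equation}\label{geo}
\|\beta^{g(k,l)}\|_p\le e^{-c(l-k)},\qquad
\Delta(U(k,l))\le C\beta^{g(k,l)}\quad\text{if }g(k,l)\ge1 .
\end{equation}

We apply this to the posterior law of the whole path. For $k\le t$ put
$k'=(k+1)\wedge t$ and
$$
a_{k,t}(\gamma)=\sum_{\substack{k<s\le k'\\ \gamma_{s-}\ne\gamma_s}}\log q_{\gamma_{s-}\gamma_s}
+\int_k^{k'}\Big(q_{\gamma_s\gamma_s}-\frac{h_{\gamma_s}^2}2\Big)\dd s
+\int_k^{k'}h_{\gamma_s}\dd Z_s,
$$
adding $\log\nu_{\gamma_0}$ when $k=0$. Let $\langle\cdot\rangle_t$ be the mean
over paths on $[0,t]$ with density proportional to $\exp\sum_ka_{k,t}$. The
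reference measure (counting in the states, Lebesgue in the jump times) does not
depend on $\theta$. By the Kallianpur--Striebel formula this is the posterior
law computed with the parameter $\theta$, and
$\pi_i(\theta,t)=\langle\1_{\{\gamma_t=i\}}\rangle_t$. Its restriction to $[k,t]$
is the posterior law for the observations on $[k,t]$ and the initial law
$\pi(\theta,k)$.

Suppose that $k<l\le t$ and $g=g(k,l)\ge1$. Under $\langle\cdot\rangle_t$ the
path is Markov, and $(\gamma_k,\gamma_l)$ has a law of the form
$x_iU_{ij}(k,l)x'_j$. The ratio of this law to the product of its marginals is
$$
\frac{\sum_{i',j'}x_{i'}x'_{j'}U_{ij}U_{i'j'}}{\sum_{i',j'}x_{i'}x'_{j'}U_{ij'}U_{i'j}}
\in\big[e^{-\Delta(U(k,l))},e^{\Delta(U(k,l))}\big].
$$
Hence, if $F$ depends on $\gamma|_{[0,k]}$ and $F'$ on $\gamma|_{[l,t]}$,
\begin{equation}\label{mix}
|\langle FF'\rangle_t-\langle F\rangle_t\langle F'\rangle_t|
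\le C\beta^g\langle|F|\rangle_t\langle|F'|\rangle_t .
\end{equation}
Restarting at time $k$ changes only the vector $x$. Therefore
\begin{equation}\label{restart}
e^{-C\beta^g}\langle F'\rangle_t\le\langle F'\rangle^k_t
\le e^{C\beta^g}\langle F'\rangle_t\qquad\text{for }F'\ge0 .
\end{equation}

The next lemma transfers bounds from a correctly specified filter to a filter
run with a wrong parameter.

\begin{lemma}\label{L3}
Let $F(\kappa,Z)\ge0$ depend on a positive probability vector $\kappa$ and on the
path of $Z$ on $[0,n]$. Suppose that $\Ex^\kappa_\theta F(\kappa,Z)^q\le C_q$ for
all $\kappa$ and all $q\ge2$. Then for every $\iota>0$ and every integer $k\ge0$,
$$
\|F(\pi(\theta,k),Z_{k+\cdot}-Z_k)\|_p\le C_\iota\,e^{\iota n},
$$
where $C_\iota$ depends on $F$ and $n$ only through the numbers $C_q$.
\end{lemma}
{\bf Proof.} We first show that, for some $c_3>0$,
\begin{equation}\label{neg}
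\sup_k\Ex\,\pi_{\xi_k}(\theta,k)^{-c_3}\le C .
\end{equation}
Let $l\le k$. In the stationary model with parameter $\theta$, the vector
$\pi^{k-l}(\theta,k)$ is a conditional law of $\xi_k$. So in that model the
event $\{\pi^{k-l}_{\xi_k}(\theta,k)\le x\}$ has probability at most $xd$. By
\eqref{CM} its $\Pb$-probability is at most $Ce^{Cl}\sqrt x$. If
$g(k-l,k)\ge1$, then $\pi(\theta,k)\ge c\,\pi^{k-l}(\theta,k)$ by
\eqref{restart}. Thus
$$
\Pb(\pi_{\xi_k}(\theta,k)\le x)\le Ce^{Cl}\sqrt x+e^{-cl}.
$$
This is true for $l>k$ too, because $\pi=\pi^0$. Taking
$l=\lceil\log(1/x)/(4C)\rceil$ we get a bound $Cx^c$, which proves \eqref{neg}.

Now condition on ${\cal G}_k$. For $s\ge1$, Jensen's inequality and \eqref{CM}
give
$$
\Ex[F^p\mid{\cal G}_k]\le\Ex[F^{ps}\mid{\cal G}_k]^{1/s}
\le e^{Cn/s}\big(C_{2ps}/\pi_{\xi_k}(\theta,k)\big)^{1/(2s)} .
$$
Choose $s$ so that $1/(2s)\le c_3$ and $C/s\le\iota$. \qed

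Introduce
$$
V_n=\int_n^{n+1}\sum_i\pi_i^{3/2}(h_i-M)^2\dd t,\qquad
B_t=\sup_{\theta\in\BB}\big(|\dot M(\theta,t)|+|\ddot M(\theta,t)|\big).
$$
The coefficients $h_i-M$ may be of order $1/\varepsilon$. We show that $V_n$ is
nevertheless bounded, and that every derivative of $\pi_i$ carries the factor
$\pi_i^{3/4}$ needed to use this bound.

\begin{lemma}\label{L4}
We have $\|V_n\|_p\le C$. For every multi-index $\alpha$ there are random
variables $G_n$ with $\|G_n\|_p\le C$ such that
\begin{equation}\label{der}
|\partial^\alpha\pi_i(\theta,t)|\le G_n\,\pi_i(\theta,t)^{3/4},\qquad n\le t\le n+1 .
\end{equation}
Moreover, $\|\int_n^{n+1}B_t^2\dd t\|_p\le C$.
\end{lemma}
{\bf Proof.} Under $\Pb^\kappa_\theta$, with the filter started from $\kappa$,
equation \eqref{wonham} gives
$$
{\rm d}\pi_i^{3/2}=\tfrac32\pi_i^{1/2}(\pi Q)_i\dd t
+\tfrac38\pi_i^{3/2}(h_i-M)^2\dd t+\tfrac32\pi_i^{3/2}(h_i-M)({\rm d}Z_t-M\dd t).
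$$
Integrate over $[0,1]$. The left side and the first term on the right are
bounded. The martingale has quadratic variation at most $\frac94V_0$. So the
norms under $\Pb^\kappa_\theta$, which are finite, satisfy
$\|V_0\|_q\le C+C\|V_0\|_q^{1/2}$. Hence they are bounded, and Lemma \ref{L3}
gives $\|V_n\|_p\le C$ under $\Pb$.

Let $N_{k,t}$ count the jumps of $\gamma$ in $(k,k']$. Every derivative of
$a_{k,t}$ of positive order is bounded by $C\Gamma_{k,t}$, where
$$
\Gamma_{k,t}(\gamma)=1+N_{k,t}+\sum_i\sup_{k\le v\le k'}
\Big|\int_k^v\1_{\{\gamma_s=i\}}({\rm d}Z_s-h_i\dd s)\Big| .
$$
Under $\Pb^\kappa_\theta$, the integrals in $\Gamma_{0,1}(\xi)$ are
$\int\1_{\{\xi_s=i\}}\dd W_s$, so $\Gamma_{0,1}(\xi)$ has bounded moments of all
orders. The posterior mean of $\Gamma_{0,t}^q$ is at most the martingale
$\Ex^\kappa_\theta[\Gamma_{0,1}(\xi)^q\mid Z_s,s\le t]$. Doob's inequality and
Lemma \ref{L3} show that, for $k\le n$ and all $q,\iota$,
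\begin{equation}\label{Xi}
\Xi_{k,n}(q):=\sup_{n\le t\le n+1}\langle\Gamma_{k,t}^q\rangle_t^{1/q}
\quad\text{satisfies}\quad\|\Xi_{k,n}(q)\|_p\le C_\iota e^{\iota(n-k)} .
\end{equation}

Let $n\le t\le n+1$ and $|\alpha|\ge1$; the case $\alpha=0$ is trivial. We have
$$
\pi_i(\theta,t)=\frac{\partial}{\partial x}\Big|_{x=0}
\log\int\exp\Big\{x\1_{\{\gamma_t=i\}}+\sum_{k=0}^na_{k,t}\Big\}\dd\gamma .
$$
By the chain rule, $\partial^\alpha\pi_i$ is a sum of boundedly many expressions
\begin{equation}\label{cum}
\sum_{k_1,\dots,k_m=0}^n{\rm cum}_t\big(\1_{\{\gamma_t=i\}},
\partial^{\alpha_1}a_{k_1,t},\dots,\partial^{\alpha_m}a_{k_m,t}\big),
\end{equation}
where $1\le m\le|\alpha|$, $|\alpha_j|\ge1$, and ${\rm cum}_t$ is the joint
cumulant under $\langle\cdot\rangle_t$.

Take one term, order its indices as $k_1\le\dots\le k_m\le k_{m+1}:=n$, and put
$L=n-k_1$. Choose $j$ with $k_{j+1}-k_j\ge L/m$ and let $g=g(k_j+1,k_{j+1})$.
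The arguments of the cumulant split into two groups, which depend on
$\gamma|_{[0,k_j+1]}$ and on $\gamma|_{[k_{j+1},t]}$ respectively. Write the
cumulant as a polynomial in moments. If each moment is replaced by the product
of the moments of its two parts, we get zero, because a joint cumulant of two
independent groups vanishes. For $g\ge1$ the error of each replacement is
bounded by \eqref{mix}. Now apply H\"older's inequality, with exponent $4/3$ for
the indicator and $4m$ for each of the other arguments:
\begin{equation}\label{cumb}
|{\rm cum}_t(\cdots)|\le C\,\pi_i(\theta,t)^{3/4}\,\beta^g\prod_{l=1}^m\Xi_{k_l,n}(4m).
\end{equation}
For $g=0$ this follows from H\"older's inequality alone. By \eqref{geo}, and by
\eqref{Xi} with small $\iota$, the coefficient of $\pi_i^{3/4}$ has $L^p$ norm
at most $Ce^{-cL}$. There are at most $C(L+1)^{m}$ terms with a given $L$.
Summing over them proves \eqref{der}.

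Since $\sum_i\partial^\alpha\pi_i=0$ and $h$ is affine in $\theta$ with bounded
gradient, $\partial^\alpha M$ equals $\sum_i(h_i-M)\partial^\alpha\pi_i$ plus a
linear combination of lower derivatives of $\pi$ with bounded coefficients.
After enlarging $G_n$ we obtain
$$
\int_n^{n+1}|\partial^\alpha M(\theta,t)|^2\dd t\le CG_n^2(1+V_n).
$$
Finally, the Sobolev embedding on the ball gives
$$
B_t^2\le C\sum_{1\le|\alpha|\le r+2}\int_\BB|\partial^\alpha M(\theta,t)|^2\dd\theta ,
$$
and Minkowski's inequality completes the proof. \qed

\begin{lemma}\label{L5}
At $\theta=\theta_0$, for integers $k\le n$,
$$
\Big\|\sup_{n\le t\le n+1}\big(|\pi-\pi^k|+|\dot\pi-\dot\pi^k|\big)\Big\|_p
+\Big\|\int_n^{n+1}|\dot M-\dot M^k|^2\dd t\Big\|_p\le Ce^{-c(n-k)} .
$$
\end{lemma}
{\bf Proof.} By stationarity, the bounds of Lemma \ref{L4} and of its proof
hold for the restarted filter. Put $l=\lfloor(k+n)/2\rfloor$ and $g=g(k,l)$. The
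event $g=0$ has probability at most $e^{-c(l-k)}$, so its contribution is
bounded by Lemma \ref{L4} and the Cauchy--Schwarz inequality.

Let $g\ge1$. By \eqref{restart}, $|\pi_i-\pi_i^k|\le C\beta^g\pi_i$. By
\eqref{cum}, $\dot\pi_i$ is the sum over $j$ of the posterior covariances of
$\1_{\{\gamma_t=i\}}$ and $\dot a_{j,t}$, and $\dot\pi^k_i$ is a similar sum. By
\eqref{cumb}, the terms with $j<l$ in either sum contribute at most
$\pi_i^{3/4}$ times a variable of norm $Ce^{-c(n-l)}$. For $j\ge l$, the two
covariances differ by at most $C\beta^g\pi_i^{3/4}\Xi_{j,n}(4)$, again by
\eqref{restart}. Using \eqref{geo} and \eqref{Xi}, we obtain on $[n,n+1]$
$$
|\pi_i-\pi_i^k|+|\dot\pi_i-\dot\pi_i^k|\le G\,\pi_i^{3/4},\qquad
\|G\|_p\le Ce^{-c(n-k)} .
$$
Since $\dot M-\dot M^k=\sum_i(h_i-M)(\dot\pi_i-\dot\pi_i^k)+\sum_i\dot
h_i(\pi_i-\pi_i^k)$, the integral in the lemma is at most $CG^2(1+V_n)$. \qed

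\begin{lemma}\label{L6}
Let $\varphi_t$ be a vector-valued functional of $Z|_{[0,t]}$, and let
$\varphi^k_t=\varphi_{t-k}(Z_{k+\cdot}-Z_k)$. Suppose that, for all $p$ and
$k\le n$,
$$
\Big\|\int_n^{n+1}|\varphi_t|^2\dd t\Big\|_p\le C,\qquad
\Big\|\int_n^{n+1}|\varphi_t-\varphi^k_t|^2\dd t\Big\|_p\le Ce^{-c(n-k)} .
$$
Put $J_n=\int_n^{n+1}\varphi_t\varphi_t^*\dd t$. Then there is a matrix $J$ such
that $|J|\le C$, $|\Ex J_n-J|\le Ce^{-cn}$, and
$$
\Big\|\sup_{t\le T}\Big|\int_0^t\varphi_s\varphi_s^*\dd s-tJ\Big|\Big\|_p
\le C\sqrt T,\qquad T\ge1 .
$$
\end{lemma}
{\bf Proof.} Define $J^k_n$ from $\varphi^k$. Then
$\|J_n-J_n^k\|_p\le Ce^{-c(n-k)}$, and $J_n^k$ has the law of $J_{n-k}$. This
proves the convergence of $\Ex J_n$ at the stated rate.

The variable $\Ex[J^k_n\mid{\cal G}_k]$ is a bounded function of $\xi_k$. Take
$k$ midway between $j$ and $n$ and use the exponential ergodicity of $\xi$ to get
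$$
\|\Ex[J_n\mid{\cal G}_j]-\Ex J_n\|_p\le Ce^{-c(n-j)},\qquad j\le n .
$$
Let ${\cal G}_j$ be trivial for $j<0$, and write
$$
J_n-\Ex J_n=\sum_{l\ge0}\big(\Ex[J_n\mid{\cal G}_{n+1-l}]-\Ex[J_n\mid{\cal G}_{n-l}]\big).
$$
For fixed $l$ the summands are martingale differences in $n$, with norms at most
$Ce^{-cl}$. Burkholder's inequality, summed over $l$, proves the assertion for
integer $t$. The remaining error is at most $C+\max_{n\le T}{\rm tr}\,J_n$, whose
norm is at most $CT^{1/p}\le C\sqrt T$. \qed

{\bf Proof of Theorem \ref{T2}.} Lemmas \ref{L4}--\ref{L6} with
$\varphi=\dot M(\theta_0,\cdot)$ show that $\II$ exists and $\II\le CI$.
Together with Theorem \ref{T1} they give, for $\tau,T\ge1$,
\begin{gather}
\big\|1\wedge|\hat\theta-\theta_0|\big\|_p\le C\tau^{-1/2},\tag{A}\\
\Big\|\int_0^TB_t^2\dd t\Big\|_p\le CT,\tag{B}\\
\Big\|\sup_{t\le T}\Big|\int_0^t\dot M(\theta_0,s)\dot M(\theta_0,s)^*\dd s-t\,\II\Big|\Big\|_p
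\le C\sqrt T .\tag{C}
\end{gather}
Applying Theorem \ref{T1} to a larger compact set, we see that (A) also holds
when any other point of $\BB$ is the true value. Apart from the convergence of
moments, the rest of the proof uses only these three bounds.

(i) Fix $\varepsilon$, a unit vector $e$ and a number $L$, and put
$\theta'=\theta_0+Le/\sqrt T$. Test $\theta_0$ against $\theta'$ by choosing the
point nearer to the preliminary estimator computed on $[0,T]$. By (A), for large
$T$ both error probabilities are at most $C/L^2$. Fix $L$, independent of
$\varepsilon$ and $\vartheta_0$, which makes them at most $1/4$. The two laws of
the observations are then at total variation distance at least $1/2$. By
Pinsker's inequality their Kullback--Leibler divergence is at least $1/2$. On
the other hand, by \eqref{LR}, Taylor's formula, (B) and (C), this divergence is
$$
\frac12\Ex\int_0^T[M(\theta',s)-M(\theta_0,s)]^2\dd s\longrightarrow\frac{L^2}2e^*\II e .
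$$
Hence $\II\ge L^{-2}I$.

(ii) By (A), the event $\hat\theta\notin\BB$ has probability at most
$C\tau^{-p}$. We may therefore replace $\hat\theta$ by $\theta_0$ on it. Then
$x=\hat\theta-\theta_0$ satisfies $\|x\|_p\le C\tau^{-1/2}$ for every $p$, and is
known at time $\tau$. Substituting
${\rm d}Z_s=M(\theta_0,s)\dd s+{\rm d}\bar W_s$ in \eqref{os}, we get
\begin{equation}\label{id}
\II_t(\theta^\star_t-\theta_0)=\bar S_t+R_t,\qquad\bar S_t=\frac{S_t-S_\tau}{t-\tau},
\end{equation}
where
\begin{align*}
(t-\tau)R_t={}&\int_\tau^t[\dot M(\hat\theta,s)-\dot M(\theta_0,s)]\dd\bar W_s\\
&+\int_\tau^t\dot M(\hat\theta,s)\big[M(\theta_0,s)-M(\hat\theta,s)+\dot M(\hat\theta,s)^*x\big]\dd s .
\end{align*}
The two integrands are bounded by $|x|B_s$ and $|x|^2B_s^2$. Also, the values of
$\dot M\dot M^*$ at $\hat\theta$ and at $\theta_0$ differ by at most
$2|x|B_s^2$. Take suprema over $T\le t\le2T$, where $t-\tau\ge T/2$. By (B), (C)
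and the inequalities of Burkholder and H\"older,
$$
\|\sup|R_t|\|_p\le\frac C{\sqrt{T\tau}}+\frac C\tau\le\frac C\tau,\qquad
\|\sup|\II_t-\II|\|_p+\|\sup|\bar S_t|\|_p\le\frac C{\sqrt\tau} .
$$
Since $p$ is arbitrary, outside an event of probability $C\tau^{-p}$ all three
suprema are below a prescribed small constant. There, by (i) and \eqref{id},
$|\II_t^{-1}|\le C$ and formula \eqref{os} gives a point of $\BB$. Moreover,
$$
|\theta^\star_t-\theta_0-\II^{-1}\bar S_t|\le C\big(|\II_t-\II|\,|\bar S_t|+|R_t|\big).
$$
This proves (ii).

(iii) Cover $[v_0T,T]$ by a bounded number of intervals $[T',2T']$. Since
$\sqrt T/\tau\to0$ and $\|S_\tau\|_p\le C\sqrt\tau=o(\sqrt T)$, part (ii) gives
\begin{equation}\label{lin}
\sup_{v_0\le v\le1}\big|\eta_T(v)-T^{-1/2}\II^{-1/2}S_{vT}\big|\longrightarrow0
\end{equation}
in probability. By (C) and (i), the continuous martingale
$T^{-1/2}\II^{-1/2}S_{vT}$ has quadratic variation tending to $vI$. The
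martingale functional central limit theorem gives the convergence in
distribution.

On the event where the suprema in (ii) are below one, $\eta_T(v)$ has bounded
moments of all orders. The complementary event has probability $O(T^{-q})$ for
every $q$. Under either additional assumption $|\eta_T(v)|$ is bounded by a
power of $T$, because $\Theta$ is bounded. So all powers of $\eta_T(v)$ are
uniformly integrable.

(iv) Put $\Delta_T=T^{-1/2}\II^{-1/2}S_T$. By \eqref{LR}, Taylor's formula, (B)
and (C), for $u_T\to u$ the log-likelihood ratio of $\vartheta_{u_T}$ to
$\vartheta_0$ is $u^*\Delta_T-|u|^2/2+o_\Pb(1)$, and
$\Delta_T\Rightarrow{\cal N}$. The experiments are thus locally asymptotically
normal, and the lower bound is the H\'ajek--Le Cam minimax theorem
\cite[Section 3.11]{VW}. By \eqref{lin} and Le Cam's third lemma,
$\eta_T(1)-u_T\Rightarrow{\cal N}$ under $\vartheta_{u_T}$. This gives the
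convergence of the risk of $\vartheta^\star_T$, uniformly in $|u|\le L$. \qed

{\it Remark.} The convergence in distribution in (iii) holds for any
preliminary estimator such that $\sqrt\tau(\hat\theta-\theta_0)$ is tight.
Indeed, replace $\hat\theta$ by $\theta_0$ when
$|\hat\theta-\theta_0|>L/\sqrt\tau$. The new variable satisfies (A) under $\Pb$,
so the proof of (ii) applies to it, and we then let $L\to\infty$. In particular,
Theorem 2 of \cite{KK} holds for the estimator defined there without condition
\eqref{M2}.

\section{Telegraph process in strong noise}

Let $d=2$ and let the levels be known. After an affine transformation of the
observations we may take $y_1=0$, $y_2=1$. The parameter is
$\vartheta=(\lambda,\mu)=(q_{12},q_{21})$, and $D=I$. Put $a=\lambda+\mu$, so
that $\nu_2=\lambda/a$. Theorem \ref{T2} covers $\varepsilon\le1$, so we assume
$\varepsilon\ge1$. The information matrix now degenerates as
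$\varepsilon\to\infty$, at different speeds in different directions.

Put $f_t=\int_0^te^{-(t-s)}\dd X_s$ and
$$
\hat\nu=\frac{X_\tau}\tau,\qquad\chi=\frac1\tau\int_0^\tau f_t\dd X_t,\qquad
\hat a=\frac{\hat\nu(1-\hat\nu)}{\chi-\hat\nu^2}-1 .
$$
As the preliminary estimator take
$\hat\vartheta_\tau=(\hat a\hat\nu,\hat a(1-\hat\nu))$ if this point is in
$\Theta$, and a fixed point of $\Theta$ otherwise. Define $\vartheta^\star_t$ by
\eqref{os}.

\begin{theorem}\label{T3}
Let $T\to\infty$, $\varepsilon=\varepsilon_T\ge1$ and $n_T=T/\varepsilon^4$.

{\rm(i)} If $n_T\to\infty$ and $\tau=\varepsilon^4n_T^\delta$ with
$\frac12<\delta<1$, then $\II$ is nonsingular, $\eta_T$ converges in distribution
as in Theorem \ref{T2}{\rm(iii)}, and $\vartheta^\star_T$ is efficient as in
Theorem \ref{T2}{\rm(iv)}.

{\rm(ii)} If $\liminf n_T<\infty$, then no estimator is consistent on $\Theta$.
\end{theorem}

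{\bf Proof.} (i) We verify (A), (B) and (C) after a change of parameter and of
time. Put $b=1/\varepsilon\le1$ and write
$\pi_2(\vartheta,t)=\nu_2+b\,z(\vartheta,t)$. By \eqref{wonham},
$$
z(\vartheta,t)=\int_0^te^{-a(t-s)}\pi_1\pi_2\,\big[{\rm d}W_s+b(Y(s)-\pi_2)\dd s\big].
$$
By \eqref{der}, all derivatives of $\pi$ are bounded in $L^p$, so this formula
may be differentiated in $L^p$. The restarted process $z^k$ is given by the same
integral over $[k,t]$, with $\pi^k$ in place of $\pi$. Burkholder's inequality
and Lemma \ref{L5} yield, for $\vartheta\in\BB$, all $\alpha$ and $t\ge k$,
\begin{equation}\label{z}
\|\partial^\alpha z(\vartheta,t)\|_p\le C,\qquad
\|\dot z(\vartheta_0,t)-\dot z^k(\vartheta_0,t)\|_p\le Ce^{-c(t-k)} .
\end{equation}

Let $a_0$ and $\nu^0_2$ be the true values. Introduce affine coordinates
$\omega=(\omega_1,\omega_2)$ by
$$
\vartheta=\vartheta_0+A\omega=(1+\omega_2)\vartheta_0+b\,\omega_1a_0\,(1,-1).
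$$
The matrix $A$ is bounded and invertible, and
\begin{equation}\label{coord}
a=(1+\omega_2)a_0,\qquad\nu_2=\nu_2^0+\frac{b\,\omega_1}{1+\omega_2} .
\end{equation}
Pass to the time $s=b^4t$ and the observations $\tilde Z_s=b^2Z_{s/b^4}$. They
have unit noise, and their innovation drift is
$$
\tilde M(\omega,s)=b^{-2}M(\vartheta,s/b^4)
=\frac{\nu_2^0}b+\frac{\omega_1}{1+\omega_2}+z(\vartheta_0+A\omega,s/b^4).
$$
The estimator \eqref{os} is not affected by these changes. The horizon becomes
$n_T$ and the learning time becomes $n_T^\delta$.

By \eqref{z}, all $\omega$-derivatives of $\tilde M$ of positive order are
bounded in $L^p$ on a fixed ball around $0$. The Sobolev embedding gives (B).
Next apply Lemma \ref{L6}, in the original time, to
$\varphi_t=(1,0)^*+A^*\dot z(\vartheta_0,t)$. Up to the new time $s\ge1$, the
error is at most $Cb^4\sqrt{s/b^4}\le C\sqrt s$. This is (C), with the matrix
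$\tilde\II=b^{-4}A^*\II A$.

To prove (A), let $\tau\ge\varepsilon^4$ and understand $O(\cdot)$ in $L^p$. We
have $f_t=O(\varepsilon)$ and, by \eqref{occ},
$\hat\nu=\nu_2+O(\varepsilon/\sqrt\tau)$. Let $K^{(2)}$ be the second component
of $K$, so that ${\rm d}Y=(\lambda-aY)\dd t+{\rm d}K^{(2)}$. Since
${\rm d}f={\rm d}X-f\dd t$, the product rule and \eqref{BR} give
\begin{align*}
(1+a)\int_0^\tau fY\dd t&=\int_0^\tau Y\dd X+\lambda(X_\tau-f_\tau)
+\int_0^\tau f\dd K^{(2)}-f_\tau Y(\tau)\\
&=\tau\nu_2(1+\lambda)+O(\varepsilon\sqrt\tau).
\end{align*}
Also $\varepsilon\int_0^\tau f\dd W=O(\varepsilon^2\sqrt\tau)$. Hence
$$
\chi=\nu_2^2+\frac{\nu_2(1-\nu_2)}{1+a}+O\big((b^4\tau)^{-1/2}\big),\qquad
\frac{\hat\nu-\nu_2}b=O\big((b^4\tau)^{-1/2}\big).
$$
These bounds are uniform over the true values in a compact set. When both errors
are small, the definition of $\hat a$ and \eqref{coord} show that the error in
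$\omega$ is at most a constant times their sum. This proves (A) in the new time,
for every true value in a fixed ball.

The proof of Theorem \ref{T2} now applies, and gives in particular
$\tilde\II\ge cI$. The normalizations $\sqrt T\,\II^{1/2}A$ and
$\sqrt{n_T}\,\tilde\II^{1/2}$ define the same quadratic form, so they differ by
an orthogonal matrix. Such a factor preserves \eqref{lin}, the Wiener limit and
the local asymptotic normality.

(ii) Take $\vartheta_1=(1+\omega_2)\vartheta_0\in\BB$ with a fixed
$\omega_2\ne0$. The two points have the same stationary law, so
$M(\vartheta_1,t)-M(\vartheta_0,t)=b^2[z(\vartheta_1,t)-z(\vartheta_0,t)]$. By
\eqref{LR} and \eqref{z}, the Kullback--Leibler divergence between the two laws
on $[0,T]$ is at most $Cn_T$. By the Bretagnolle--Huber inequality, the two
error probabilities of any test sum to at least $\frac12e^{-Cn_T}$. An estimator
consistent at both points would make this sum tend to zero. \qed

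\section{Discussions}

For known levels, Theorem \ref{T2} joins the hidden model to the directly
observed chain: $\II_\varepsilon\to{\rm diag}(\nu_i/q_{ij})$ as
$\varepsilon\to0$. To see this, let $S^\circ_n$ be the score for the observation
of $\xi$ on $[0,n]$. Its covariance is $n\,{\rm diag}(\nu_i/q_{ij})+O(1)$, and
$S_n$ is its conditional expectation given $X$. The levels are distinct, so
$S^\circ_n$ is an $L^2$ limit of bounded continuous functionals of the path
$\int_0^\cdot Y\dd t$. Since $X$ converges to this path, $S_n\to S_n^\circ$ in
$L^2$ for each fixed $n$. By Lemma \ref{L6},
$|\Ex S_nS_n^*-n\II_\varepsilon|\le C$ uniformly in $\varepsilon$, and the claim
follows. Thus, if $\varepsilon_T\to0$ however slowly, $\vartheta^\star_T$ has the
same limit distribution as the MLE based on the chain itself.

When some level is unknown, the truncation at one in Theorems \ref{T1} and
\ref{T2} cannot be dropped. With probability at least $ce^{-CT}$ the
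corresponding state is not visited, and then the observations do not depend on
its level. For fixed $T$, the maximal untruncated risk of every estimator is
therefore at least of order $1/\varepsilon$ after normalization by $D$.

We have assumed that the number of states and the transition graph are known and
that the levels are distinct. The case $\varepsilon\to\infty$ is settled here
only for two states with known levels. Equal levels, and strong noise for larger
chains, are not treated.

\end{document}
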